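# Sharp total variation estimates for linear images of a Dirichlet vector and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the total variation between an arbitrary $k$-dimensional linear image of a Dirichlet vector, with parameters at least $1$, and the normal law with the same mean and covariance. For $k\ge5$, it is of order $\min(1,\sqrt s)$ with absolute constants, where $s$ is an explicit sum of third and fourth powers of inner products. When the leverages are small, it equals $2\Phi(\sqrt s/2)-1+o(1)$. The growth of $k$ is unrestricted, and the same formulas hold for a broad class of linear images of independent variables. It follows that a random marginal of the simplex with $n$ vertices is asymptotically normal if and only if $k=o(n^{2/3})$, and that some marginal is asymptotically normal if and only if $k=o(n^{3/4})$.

## 1. Introduction

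Let $a_1,\dots,a_n\ge1$ and $N:=\sum_i a_i$. Let $D$ have the $\mathrm{Dirichlet}(a_1,\dots,a_n)$ distribution, whose density is proportional to $\prod_i x_i^{a_i-1}$ on $\{x\in[0,1]^n:\sum_i x_i=1\}$. Up to an invertible affine map, every nondegenerate $k$-dimensional linear image of $D$ has the form

$$W:=\sqrt{N(N+1)}\sum_{i=1}^n D_iv_i,\qquad \sum_{i=1}^n a_iv_i=0,\qquad \sum_{i=1}^n a_iv_iv_i^\top=I_k. \tag{1}$$

The vector $W$ has mean zero and identity covariance. Define

$$S_m:=\sum_{i,j=1}^n a_ia_j\langle v_i,v_j\rangle^m,\qquad s:=\tfrac23S_3+\tfrac32S_4,\qquad \ell:=\max_i|v_i|^2. \tag{2}$$

Here $S_m\ge0$, since it is the squared norm of the tensor $T_m:=\sum_i a_iv_i^{\otimes m}$. The number $\ell$ is the maximal leverage.

Our main purpose is to compute the total variation between $W$ and a standard normal vector $Z$. Theorem 2 shows that

$$\mathrm{TV}(W,Z)\asymp\min(1,\sqrt s)\quad(k\ge5),\qquad\qquad \mathrm{TV}(W,Z)=2\Phi(\sqrt s/2)-1+o(1)\quad(\ell\to0),$$

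where $\Phi$ is the standard normal distribution function. We derive this from a result on linear images of independent variables (Theorem 1). Our second purpose is to locate the dimension at which normality breaks down. For the whole Dirichlet vector with equal parameters, this happens at $k\asymp N^{1/2}$ (Section 3.1). It happens at $k\asymp n^{2/3}$ for a random marginal of the simplex, and at $k\asymp n^{3/4}$ for the best one (Section 3.2).

The starting point is Ouimet (2022), who expanded the Dirichlet-to-normal density ratio and deduced a total variation bound for the whole vector. Katsevich (2023) identified the leading cubic term in the error of the Laplace approximation, with the Dirichlet posterior as an example. Both works use an explicit density, which is not available in a tractable form for a general linear image.

For linear images of independent variables, the closest result we know is the entropic central limit theorem of Bubeck and Ganguly (2018). Related bounds were obtained by Courtade, Fathi and Pananjady (2019) and by Eldan, Mikulincer and Zhai (2020). In our setting these bounds need $k\ell\to0$ at best. Since $\ell\ge k/N$, they stop at $k\asymp N^{1/2}$. Faster rates coming from a small third cumulant are known in dimension one (Klartag and Sodin, 2012), and in transport distances when the third moments vanish (Fathi, 2021). To our knowledge, neither the exact order of the total variation nor the thresholds $n^{2/3}$ and $n^{3/4}$ were known.

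The proof smooths a bounded test function so that its derivatives have Hilbert–Schmidt norms bounded independently of $k$. The errors in Lindeberg's replacement method can then be added as tensors before any norm is taken. Several ingredients are borrowed. Splitting off a smooth component is classical, see Bally and Caramellino (2016). Matching four moments with a Gaussian-divisible law comes from random matrix theory, see Tao and Vu (2011). The use of contractions follows Nualart and Peccati (2005). A transition curve of the same shape was found for Wishart matrices by Rácz and Richey (2019).

**Remark (notation).** We write $\phi$ for the standard normal density, $\mathcal L(\cdot)$ for a law, and $\kappa_m$ for the $m$-th cumulant. The norm $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure, so that $\mathrm{TV}(X,Y)=\frac12\|\mathcal L(X)-\mathcal L(Y)\|_1$. The norm of $L^2(\phi)$ is $\|\cdot\|_2$, and $\|\cdot\|$ is the Hilbert–Schmidt norm of a tensor. Constants never depend on $k$ or $n$.

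For a tensor $T$ of order $m$, put $H(T):=(-1)^m\langle T,\nabla^m\phi\rangle/\phi$. We use three standard facts (Janson, 1997, Chapters 3 and 5).

* (G1) Different orders are orthogonal in $L^2(\phi)$, and $\|H(T)\|_2^2\le m!\|T\|^2$, with equality for symmetric $T$.
* (G2) $H(T)H(T')$ is the sum, over all partial matchings between the indices of $T$ and those of $T'$, of $H$ applied to the corresponding contraction.
* (G3) On polynomials of degree at most $m$, the $L^1(\phi)$, $L^2(\phi)$ and $L^4(\phi)$ norms are equivalent, with constants depending only on $m$.

## 2. Main results

We begin with independent variables. Fix $B\ge1$, and let $X_1,\dots,X_n$ be independent, with mean $0$ and variance $1$, such that:

* (A1) $\mathbb E|X_i|^{10}\le B$.
* (A2) The law of $X_i$ dominates $B^{-1}$ times Lebesgue measure on some interval $J_i\subset[-B,B]$ of length $B^{-1}$.
* (A3) The numbers $\kappa_4(X_i)$ have a common sign, and $|\kappa_4(X_i)|\ge B^{-1}$.

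**Theorem 1.** *Let $u_1,\dots,u_n\in\mathbb R^k$ satisfy $\sum_iu_iu_i^\top=I_k$. Put $Y:=\sum_iX_iu_i$, $\ell:=\max_i|u_i|^2$, and*

$$K_m:=\sum_i\kappa_m(X_i)u_i^{\otimes m},\qquad \Lambda:=\frac{H(K_3)}{6}+\frac{H(K_4)}{24},\qquad s:=\|\Lambda\|_2^2=\frac{\|K_3\|^2}{6}+\frac{\|K_4\|^2}{24}.$$

*There are constants $c,C>0$, depending only on $B$, for which the following hold.*

*(a) $\|\mathcal L(Y)-(1+\Lambda)\phi\|_1\le C(s+\sqrt\ell\,\|K_4\|)$.*

*(b) $c\min(1,\sqrt s)\le\mathrm{TV}(Y,Z)\le C\min(1,\sqrt s)$.*

*(c) Along any sequence with $B$ fixed such that $\ell\to0$ or $s\to\infty$,*

$$\mathrm{TV}(Y,Z)=2\Phi(\sqrt s/2)-1+o(1).$$

**Proof of Theorem 1.** By (A3),

$$\rho:=\sum_{i,j}|\langle u_i,u_j\rangle|^5\le\ell\sum_{i,j}\langle u_i,u_j\rangle^4\le B^2\ell\,\|K_4\|^2. \tag{3}$$

*Step 1: sums with a Gaussian component.* Let $\xi_i$ be independent standardized variables whose tenth moments are bounded in terms of $B$. Fix $\delta\in(0,1)$, let $0<\theta^2\le1-\delta$ and $\sigma^2:=1-\theta^2$, and put

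$$\tilde Y:=\theta\sum_i\xi_iu_i+\sigma Z,$$

with $Z$ independent of the $\xi_i$. Define $\tilde K_m,\tilde\Lambda,\tilde s,\tilde\ell,\tilde\rho$ as above, from the variables $\xi_i$ and the vectors $\theta u_i$. Assume that $\tilde s,\tilde\rho\le t$ for a fixed $t$. Let

$$\mathcal D:=\tfrac16\langle\tilde K_3,\nabla^3\rangle+\tfrac1{24}\langle\tilde K_4,\nabla^4\rangle,\qquad 
\Lambda_j:=\sum_{m_1,\dots,m_j\in\{3,4\}}H\Big(\frac{\tilde K_{m_1}}{m_1!}\otimes\dots\otimes\frac{\tilde K_{m_j}}{m_j!}\Big),$$

so that $\Lambda_0=1$ and $\Lambda_1=\tilde\Lambda$. We claim that, for every $M\ge1$,

$$\Big\|\mathcal L(\tilde Y)-\phi\sum_{j<M}\frac{\Lambda_j}{j!}\Big\|_1\le\frac{\delta^{-2M}\|\Lambda_M\|_2}{M!}+C_{B,\delta,t,M}\sqrt{\tilde\rho}. \tag{4}$$

Take a measurable $f$ with $|f|\le1$, and put $F(x):=\mathbb Ef(x+\sigma Z)$. Differentiating the Gaussian kernel gives

$$\langle T,\nabla^mF(x)\rangle=\sigma^{-m}\,\mathbb E[f(x+\sigma Z)H(T)(Z)].$$

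By (G1), it follows that $\|\nabla^mF\|\le\sqrt{m!}\,\delta^{-m/2}$ and $|\mathcal D^MF|\le\delta^{-2M}\|\Lambda_M\|_2$. The norm of a contraction is at most the product of the norms. Hence $\|\nabla^m\mathcal D^jF\|\le C_{\delta,t,m,j}$.

Let $\Sigma_\tau$ be the interpolating sum of Lemma 1, with $w_i=\theta u_i$, $\mu_i=\mathcal L(\xi_i)$ and $\nu_i$ standard normal. Put $\psi_j(\tau):=\mathbb E\,\mathcal D^jF(\Sigma_\tau)$. That lemma gives $\psi_j'=\psi_{j+1}+O_{B,\delta,t,j}(\sqrt{\tilde\rho})$. Therefore

$$\frac{\mathrm d}{\mathrm d\tau}\sum_{j<M}\frac{(1-\tau)^j}{j!}\psi_j(\tau)=\frac{(1-\tau)^{M-1}}{(M-1)!}\psi_M(\tau)+O_{B,\delta,t,M}(\sqrt{\tilde\rho}).$$

We have $\psi_0(1)=\mathbb Ef(\tilde Y)$. Since $\Sigma_0+\sigma Z$ is standard normal, we also have $\psi_j(0)=\mathbb E[f(Z)\Lambda_j(Z)]$. Integrating over $[0,1]$ proves (4).

By (G1), $\|\Lambda_2\|_2\le C\tilde s$. So the case $M=2$ reads

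$$\|\mathcal L(\tilde Y)-(1+\tilde\Lambda)\phi\|_1\le C_{B,\delta,t}(\tilde s+\sqrt{\tilde\rho}). \tag{5}$$

Next, we show that

$$\tilde\rho\to0\ \text{ and }\ \tilde s\to s_*<\infty\quad\Longrightarrow\quad\mathrm{TV}(\tilde Y,Z)\to2\Phi(\sqrt{s_*}/2)-1. \tag{6}$$

Since $\tilde\ell^{\,5}\le\tilde\rho\to0$, Lemma 2 gives $\|\Lambda_j-h_j(\tilde\Lambda;\tilde s)\|_2\to0$, where $h_j(\cdot\,;s)$ is the monic Hermite polynomial for the variance $s$. For $j\ge1$ we have $\mathbb E\Lambda_j(Z)=0$, so $\mathbb Eh_j(\tilde\Lambda(Z);\tilde s)\to0$. Thus $\tilde\Lambda(Z)$ converges, in law and with all moments, to $\chi\sim\mathrm{Normal}(0,s_*)$. In particular, $\|\Lambda_M\|_2^2\to M!\,s_*^M$. Now (4) yields

$$\limsup\,\Big|\,2\,\mathrm{TV}(\tilde Y,Z)-\mathbb E\Big|\sum_{1\le j<M}\frac{h_j(\chi;s_*)}{j!}\Big|\,\Big|\le\delta^{-2M}\sqrt{s_*^M/M!}.$$

As $M\to\infty$, the right side tends to $0$ and the sum converges in $L^2$ to $e^{\chi-s_*/2}-1$. Since $\frac12\mathbb E|e^{\chi-s_*/2}-1|=2\Phi(\sqrt{s_*}/2)-1$, this proves (6).

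*Step 2: creating a Gaussian component.* The integral of a squared monic quadratic over an interval of length $L$ is at least $L^5/180$. Hence (A2) gives

$$\mathbb EX_i^4-(\mathbb EX_i^3)^2-1=\mathbb E\big[(X_i^2-X_i\,\mathbb EX_i^3-1)^2\big]\ge B^{-6}/180.$$

So there is $\delta=\delta(B)\in(0,1/2)$ such that, with $\theta^2=1-\delta$, the numbers

$$g_i:=\kappa_3(X_i)/\theta^3,\qquad q_i:=3+\kappa_4(X_i)/\theta^4-g_i^2$$

satisfy $q_i\ge1$. With probability $1/q_i$, draw $\xi_i$ from the centered law on the two roots of $x^2-g_ix-q_i$. Otherwise, set $\xi_i=0$. Then $\xi_i$ is bounded in terms of $B$, and its first four moments are $0$, $1$, $g_i$ and $q_i+g_i^2$.

Consequently, $\tilde X_i:=\theta\xi_i+\sqrt\delta Z_i$, with independent standard normal $Z_i$, has the same first four moments as $X_i$. The vector $\tilde Y:=\sum_i\tilde X_iu_i$ has the form of Step 1, with $\tilde\Lambda=\Lambda$, $\tilde s=s$ and $\tilde\rho\le\rho$. We claim that

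$$\mathrm{TV}(Y,\tilde Y)\le C_B\sqrt\rho. \tag{7}$$

We may assume $\rho\le1$. The density of $\tilde X_i$ is bounded below on $[-B,B]$. Hence there is $p=p(B)\in(0,1/2]$ such that

$$\mathcal L(X_i)=p\beta_i+(1-p)\mu_i,\qquad \mathcal L(\tilde X_i)=p\beta_i+(1-p)\nu_i,$$

where $\beta_i$ is the bump density of Lemma 3, translated to $J_i$. The probability measures $\mu_i$ and $\nu_i$ have the same first four moments, and their tenth moments are bounded in terms of $B$.

Use the same random set $\mathcal I$ of indices drawn from $\beta_i$ in both sums. By Lemma 3(a), we have $\sum_{i\in\mathcal I}u_iu_i^\top\succeq\frac p2I_k$ outside an event of probability at most $C_B\rho$. Condition on such a set $\mathcal I$. By Lemma 3(b), averaging a function $|f|\le1$ over the variables indexed by $\mathcal I$ gives a function $F$ with $\|\nabla^mF\|\le C_B$ for $m\le10$. Apply Lemma 1 to the remaining variables. Its operator $\mathcal D$ vanishes, so the two conditional expectations of $f$ differ by at most $C_B\sqrt\rho$. This proves (7).

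*Step 3: conclusion.* For $s\le1$, part (a) follows from (3), (5) and (7). For $s>1$ it is trivial, because the left side is at most $2+\sqrt s$. The upper bound in (b) follows from (a).

The Markov kernel $y\mapsto\theta y+\sqrt{1-\theta^2}\,Z$ preserves the standard normal law. Taking $\xi_i=X_i$ and $\theta\le1/2$ in Step 1, we therefore have

$$\mathrm{TV}(Y,Z)\ge\mathrm{TV}(\tilde Y,Z),\qquad \tilde s=\frac{\theta^6\|K_3\|^2}{6}+\frac{\theta^8\|K_4\|^2}{24},\qquad\tilde\rho\le24B^2\theta^2\tilde s, \tag{8}$$

where the last inequality uses (3). Let $\theta_0\le1/2$, and take the largest $\theta\le\theta_0$ for which $\tilde s\le\theta_0^2$. By (5) and (G3),

$$\mathrm{TV}(\tilde Y,Z)\ge(c-C_B\theta_0)\sqrt{\tilde s},\qquad\text{while}\qquad\tilde s\ge\min(\theta_0^2,\theta_0^8s).$$

A small enough $\theta_0=\theta_0(B)$ gives the lower bound in (b).

For (c), pass to a subsequence on which $s$ converges in $[0,\infty]$. If the limit is finite, then $\ell\to0$, so $\rho\to0$ by (3), and (6) and (7) apply. If $s\to\infty$, fix $s_*>0$ and choose $\theta$ in (8) so that $\tilde s=s_*$. Then $\theta\to0$ and $\tilde\rho\to0$. By (6), $\liminf\mathrm{TV}(Y,Z)\ge2\Phi(\sqrt{s_*}/2)-1$, and $s_*$ is arbitrary. ∎

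We now return to the Dirichlet distribution, with $s$ and $\ell$ as in (2).

**Theorem 2.** *Let $W$ be given by (1), with all $a_i\ge1$.*

*(a) There are absolute constants $c,C>0$ such that $\mathrm{TV}(W,Z)\le C\min(1,\sqrt s)$ for all $k$, and $\mathrm{TV}(W,Z)\ge c\min(1,\sqrt s)$ for $k\ge5$.*

*(b) Along any sequence of such vectors, $\mathrm{TV}(W,Z)\to0$ if and only if $s\to0$.*

*(c) If $\ell\to0$ or $s\to\infty$, then $\mathrm{TV}(W,Z)=2\Phi(\sqrt s/2)-1+o(1)$.*

The restriction $k\ge5$ excludes a cancellation in the fourth cumulant of $W$, which is visible in (15) below. The cancellation does occur for $k=4$, when the $a_i$ are equal and the $v_i$ are the vertices of a centered regular 24-cell.

**Proof of Theorem 2.** From (1), we have $a_i|v_i|^2\le1$ and $\sum_ia_i|v_i|^2=S_2=k$. The Cauchy–Schwarz inequality, and Jensen's inequality applied to the diagonal terms of $S_4$, then give

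$$\frac kN\le\ell\le1,\qquad\max\Big(\ell^4,\ \frac{k^2}{N^2},\ \frac{k^4}{N^3}\Big)\le S_4\le s\le3k. \tag{9}$$

*Step 1: gamma representation.* Write $D_i=G_i/G$, where the $G_i\sim\mathrm{Gamma}(a_i)$ are independent and $G:=\sum_iG_i$. Then $G$ is independent of $D$. Put

$$Y:=\sum_iG_iv_i,\qquad Y_0:=\frac{G-N}{\sqrt N},\qquad V:=\frac{G^2}{N(N+1)},\qquad\text{so that}\quad Y=\sqrt V\,W.$$

Split $G_i$ into $\lfloor a_i\rfloor$ independent gamma variables of shape $a_i/\lfloor a_i\rfloor\in[1,2)$. After standardization, these satisfy (A1)–(A3) with an absolute $B$. So Theorem 1 applies to $Y$, with $K_3=2T_3$, $K_4=6T_4$, the $s$ of (2), and leverage at most $2\ell$.

It also applies to $Y_0$, and to $(Y,Y_0)$, which corresponds to the vectors $(v_i,N^{-1/2})$. For the latter, the quantities in (2) become

$$S_3'=S_3+\frac{3k+1}{N},\qquad S_4'=S_4+\frac{4S_3}{N}+\frac{6k+1}{N^2},\qquad\ell'=\ell+\frac1N. \tag{10}$$

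Let $Z$ be independent of $G$. The map $(y,y_0)\mapsto y/\sqrt{V(y_0)}$ sends $(Y,Y_0)$ to $W$, and $(\sqrt VZ,Y_0)$ to $Z$. Conversely, multiplication by an independent $\sqrt V$ sends $W$ to $Y$. Therefore

$$\mathrm{TV}(Y,\sqrt VZ)\le\mathrm{TV}(W,Z)\le\mathrm{TV}\big((Y,Y_0),(\sqrt VZ,Y_0)\big). \tag{11}$$

*Step 2: expansions for $\sqrt VZ$.* Let $\phi_v$ be the $\mathrm{Normal}(0,vI_k)$ density. We have $\partial_v\phi_v=\frac12\Delta\phi_v$, and $\|\Delta^j\phi_v\|_1\le C_jk^{j/2}v^{-j}$ by (G1). Hence, for $j\le3$ and all $v>0$,

$$\Big\|\phi_v-\sum_{i<j}\frac{(v-1)^i}{2^i\,i!}\Delta^i\phi\Big\|_1\le C\big(\sqrt k\,|v-1|\big)^j.$$

This is Taylor's formula when $\sqrt k\,|v-1|\le1/2$, and the triangle inequality otherwise. The moments of the gamma distribution give

$$\mathbb EV=1,\qquad \mathbb E(V-1)^2=\frac4N+O(N^{-2}),\qquad\mathbb E|V-1|^3=O(N^{-3/2}),\qquad\mathbb E\Big|V-1-\frac{2Y_0}{\sqrt N}\Big|=O(N^{-1}).$$

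Let $Q$ be the symmetrization of $I_k\otimes I_k$, so that $\Delta^2\phi=H(Q)\phi$ and $\|Q\|^2=k(k+2)/3$. With $j=3$, we obtain

$$\Big\|\mathcal L(\sqrt VZ)-\Big(1+\frac{H(Q)}{2N}\Big)\phi\Big\|_1=O\big((k/N)^{3/2}\big). \tag{12}$$

In particular, $\mathrm{TV}(\sqrt VZ,Z)=O(k/N)$, and (11) gives

$$\mathrm{TV}(W,Z)\ge\mathrm{TV}(Y,Z)-Ck/N. \tag{13}$$

Let $g$ be the density of $Y_0$. With $j=2$, the density of $(\sqrt VZ,Y_0)$ equals

$$\phi(y)g(y_0)\Big\{1+\frac{y_0(|y|^2-k)}{\sqrt N}\Big\}$$

up to an $L^1$ error $O(k/N)$. By Theorem 1(a),

$$g(y_0)=\phi(y_0)\Big\{1+\frac{y_0^3-3y_0}{3\sqrt N}\Big\}+e(y_0),\qquad \|e\|_1=O(1/N).$$

Since $\int y_0^2|e|=O(1)$, the Cauchy–Schwarz inequality gives $\int|y_0|\,|g-\phi|=O(N^{-1/2})$. It follows that

$$\|\mathcal L(\sqrt VZ,Y_0)-\Psi\|_1=O(k/N),\qquad\Psi:=\phi(y)\phi(y_0)\Big\{1+\frac{y_0(|y|^2-k)}{\sqrt N}+\frac{y_0^3-3y_0}{3\sqrt N}\Big\}. \tag{14}$$

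*Step 3: the upper bound in (a).* Assume $s\le1$. By (9) and (10), $S_3'=O(\sqrt s)$ and $S_4'=O(s)$. Apply Theorem 1(a) to $(Y,Y_0)$. Its error term is $O(\sqrt s)$, and its quartic term has $L^2$ norm $O(\sqrt s)$. Its cubic term is

$$\frac13H(T_3)(y)+\frac{y_0(|y|^2-k)}{\sqrt N}+\frac{y_0^3-3y_0}{3\sqrt N},$$

where $\|H(T_3)\|_2=O(\sqrt s)$. Thus $\|\mathcal L(Y,Y_0)-\Psi\|_1=O(\sqrt s)$. Since $k/N\le\sqrt s$, (11) and (14) give $\mathrm{TV}(W,Z)=O(\sqrt s)$.

*Step 4: parts (c) and (b).* Suppose that $\ell\to0$ and $s$ is bounded. Then $k/N\to0$, and (10) shows that $Y$ and $(Y,Y_0)$ have the same $s$ up to $o(1)$. By (14), $(\sqrt VZ,Y_0)$ is within $O(\sqrt{k/N})$ of a standard normal vector. So (11), (13) and Theorem 1(c) give the formula in (c).

Suppose next that $s\to\infty$, which forces $N\to\infty$. Whenever $k>N^{4/5}$, keep only the first $\lceil N^{4/5}\rceil$ coordinates of $W$. This does not increase the total variation, and the new $s$ is at least $N^{1/5}$ by (9). We may therefore assume $k/N\to0$. Then (13) and Theorem 1(c) give $\mathrm{TV}(W,Z)\to1$. This proves (c).

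If $s\to0$, then $\mathrm{TV}(W,Z)\to0$ by Step 3. Conversely, suppose that $\mathrm{TV}(W,Z)\to0$. Since $|W|\le N+1$, we have $N\to\infty$. By (c), $s$ is bounded, so $k/N\to0$ by (9). Now (13) and Theorem 1(b) give $s\to0$.

*Step 5: the lower bound in (a).* For $s\le1$, Theorem 1(a), (9) and (12) give

$$\Big\|\mathcal L(Y)-\mathcal L(\sqrt VZ)-\Big\{\frac13H(T_3)+\frac14H\Big(T_4-\frac{2Q}{N}\Big)\Big\}\phi\Big\|_1=O(s^{5/8}). \tag{15}$$

We have $\langle T_4,Q\rangle=\sum_ia_i|v_i|^4\ge k^2/N$, so $\|T_4\|\ge k^2/(N\|Q\|)$. For $k\ge5$, this implies

$$\frac{\|2Q/N\|}{\|T_4\|}\le\frac{2(k+2)}{3k}\le\frac{14}{15}.$$

Hence the polynomial in braces in (15) has $L^2$ norm at least $c\sqrt s$. By (G3) and (11), $\mathrm{TV}(W,Z)\ge c\sqrt s-Cs^{5/8}$. This settles the case $s\le s_0$, for a small absolute $s_0$. For $s\ge s_0$, part (b) shows that the total variation is bounded away from zero. ∎

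## 3. Applications

We first apply Theorem 2 to the whole Dirichlet vector (Section 3.1). We then find the largest dimension of an approximately normal marginal of the simplex and of the cube (Section 3.2).

### 3.1 Total variation for the whole Dirichlet vector

**Theorem 3.** *Let $k=n-1\ge2$ and $A:=\sum_i1/a_i$. Then $\mathrm{TV}(W,Z)\asymp\min(1,\sqrt A)$, with absolute constants. If $\min_ia_i\to\infty$, then, however $k$ varies,*

$$\mathrm{TV}(W,Z)=2\Phi\big(\sqrt{A/6}\big)-1+o(1).$$

Since $A\le(k+1)^2\max_ia_i/(N\min_ia_i)$, this contains the bound of Ouimet (2022) for $k\ge2$.

**Proof of Theorem 3.** The matrix $(\sqrt{a_ia_j}\langle v_i,v_j\rangle)$ is the projection onto the orthogonal complement of the vector $(\sqrt{a_i})$. Thus $\langle v_i,v_j\rangle=\mathbb 1_{\{i=j\}}/a_i-1/N$, and

$$S_3=A-\frac{3k+1}{N},\qquad S_4=\sum_i\frac1{a_i^2}-\frac{4A}{N}+\frac{6k+3}{N^2}.$$

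From $A\ge(k+1)^2/N$, we get $\frac29A\le S_3\le A$ and $S_4\le A/\min_ia_i$. Hence $s\asymp A$, and Theorem 2(a) gives the upper bound. For small $A$, the lower bound follows from (13) and Theorem 1(b), because $k/N\le A$. Otherwise it follows from Theorem 2(b).

If $\min_ia_i\to\infty$, then $\ell\to0$ and $s=\frac23A(1+o(1))+o(1)$, so Theorem 2(c) applies. ∎

### 3.2 Normal marginals of the simplex and the cube

When all $a_i=1$, the vector $D$ is uniform on the simplex, and $W$ is its standardized projection onto a $k$-dimensional subspace $E$ of $\mathbf 1^\perp$. If $P$ is the orthogonal projection onto $E$, then $\langle v_i,v_j\rangle=P_{ij}$. Likewise, the vector $Y$ of Theorem 1 is the projection of $(X_1,\dots,X_n)$ onto a subspace $E$ of $\mathbb R^n$. In both cases, write $\mathrm{TV}_E$ for the distance to the standard normal law.

**Theorem 4.** *Let $n\to\infty$ and $k=o(n)$.*

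*(a) For the simplex and a uniformly random $k$-dimensional subspace $E\subset\mathbf 1^\perp$,*

$$\mathrm{TV}_E=2\Phi\bigg(\sqrt{\frac{k^3}{6n^2}}\bigg)-1+o_{\mathbb P}(1).$$

*(b) For i.i.d. variables from a fixed law satisfying (A1)–(A3), and a uniformly random $k$-dimensional subspace $E\subset\mathbb R^n$,*

$$\mathrm{TV}_E=2\Phi\bigg(\frac12\sqrt{\frac{\kappa_3^2k^3}{6n^2}+\frac{\kappa_4^2k^4}{24n^3}}\bigg)-1+o_{\mathbb P}(1).$$

*For the cube, the argument of $\Phi$ is $\sqrt6\,k^2/(20\,n^{3/2})$.*

*(c) For both the simplex and the cube, $\inf_E\mathrm{TV}_E\to0$ if and only if $k=o(n^{3/4})$. Moreover, $\inf_E\mathrm{TV}_E\to1$ if $k/n^{3/4}\to\infty$.*

Klartag (2007) proved that there is a universal $\gamma>0$ such that, for every isotropic convex body in $\mathbb R^n$, most marginals of dimension at most $cn^\gamma$ are close to normal in total variation. Part (a) shows that $\gamma$ cannot exceed $2/3$. Part (c) shows that it cannot exceed $3/4$ even if a single good marginal is enough. We do not know whether every exponent below $2/3$ is valid for all convex bodies.

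There are also two direct statistical consequences.

* The Bayesian bootstrap posterior of a mean (Rubin, 1981) is a linear image of $D$, and $P$ is the projection onto the column space of the centered data matrix. For Gaussian data in $\mathbb R^k$, this subspace is uniformly random. The posterior is then asymptotically normal in total variation if and only if $k=o(n^{2/3})$.
* In a linear model with i.i.d. errors as in (b), the standardized least squares estimator is a vector $Y$, and $P$ is the hat matrix. For any sequence of designs, Theorem 1 shows that it is asymptotically normal in total variation if and only if $\kappa_3^2\sum_{i,j}P_{ij}^3+\sum_{i,j}P_{ij}^4\to0$.

**Proof of Theorem 4.** Parts (a) and (b) follow from Theorems 2(c) and 1(c), together with Lemma 4. For (a), note that $k^4/n^3=o(k^3/n^2)$. For the cube, $\kappa_3=0$ and $\kappa_4=-6/5$.

Every $k$-dimensional subspace satisfies $\sum_{i,j}P_{ij}^4\ge\sum_iP_{ii}^4\ge k^4/n^3$. So $s\ge ck^4/n^3$ for both bodies. By Theorems 1 and 2, this gives the necessity in (c) and the last assertion.

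Now let $k=o(n^{3/4})$. For the cube, a random subspace works by (b). For the simplex, let $m=\lfloor n/2\rfloor$, and let $u_1,\dots,u_m\in\mathbb R^k$ correspond to a random subspace of $\mathbb R^m$. Set $v_{2i-1}=-v_{2i}=u_i/\sqrt2$, and $v_n=0$ if $n$ is odd. Then (1) holds, $S_3=0$, and $S_4=\frac14\sum_{i,j}\langle u_i,u_j\rangle^4=o_{\mathbb P}(1)$ by Lemma 4. Theorem 2(a) completes the proof. ∎

## Appendix A. Interpolation, Hermite products and smoothing

The first lemma is the replacement estimate used in Steps 1 and 2 of the proof of Theorem 1.

**Lemma 1.** *Let $w_i\in\mathbb R^k$ satisfy $|w_i|\le1$, and put $\rho:=\sum_{i,j}|\langle w_i,w_j\rangle|^5$. Let $\mu_i,\nu_i$ be laws on $\mathbb R$ with the same mean, the same variance, and tenth moments at most $b$. For $\tau\in[0,1]$, let $\Sigma_\tau:=\sum_i\xi_i^\tau w_i$, where the $\xi_i^\tau\sim\tau\mu_i+(1-\tau)\nu_i$ are independent. Put*

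$$\mathcal D:=\sum_{m\in\{3,4\}}\frac1{m!}\sum_i\big(\kappa_m(\mu_i)-\kappa_m(\nu_i)\big)\langle w_i^{\otimes m},\nabla^m\rangle.$$

*If $F\in C^{10}$ and $\|\nabla^mF\|\le1$ for $0\le m\le10$, then*

$$\Big|\frac{\mathrm d}{\mathrm d\tau}\mathbb EF(\Sigma_\tau)-\mathbb E\,\mathcal DF(\Sigma_\tau)\Big|\le C_b(\sqrt\rho+\rho).$$

**Proof of Lemma 1.** After translating $F$, we may assume that all means vanish. The derivative equals $\sum_i\int g_i\,\mathrm d(\mu_i-\nu_i)$, where $g_i(x):=\mathbb EF(\Sigma_\tau-\xi_i^\tau w_i+xw_i)$. These functions satisfy

$$\mathbb Eg_i^{(m)}(\xi_i^\tau)=\langle w_i^{\otimes m},\mathbb E\nabla^mF(\Sigma_\tau)\rangle,\qquad |g_i^{(10)}|\le|w_i|^{10}.$$

Define polynomials $R_{i,m}$ by $R_{i,0}=1$, $R_{i,m}'=mR_{i,m-1}$ and $\mathbb ER_{i,m}(\xi_i^\tau)=0$ for $1\le m\le9$. Their coefficients are bounded in terms of $b$. Every polynomial $q$ of degree at most $9$ satisfies

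$$q=\sum_{m\le9}\frac{R_{i,m}}{m!}\,\mathbb Eq^{(m)}(\xi_i^\tau),$$

as one checks on the basis $(R_{i,m})_m$. Apply this to the Taylor polynomial of $g_i$ at $0$. The Taylor remainder has $m$-th derivative at most $|x|^{10-m}|w_i|^{10}$ in absolute value, so

$$\Big|g_i(x)-\sum_{m\le9}\frac{R_{i,m}(x)}{m!}\,\mathbb Eg_i^{(m)}(\xi_i^\tau)\Big|\le C_b(1+|x|^{10})|w_i|^{10}.$$

Put $c_{im}:=\int R_{i,m}\,\mathrm d(\mu_i-\nu_i)$, so that $|c_{im}|\le C_b$. For $m\le2$, we have $c_{im}=0$. For $m\in\{3,4\}$, the polynomial $R_{i,m}(x)-x^m$ has degree at most $2$, so $c_{im}=\kappa_m(\mu_i)-\kappa_m(\nu_i)$. These two orders produce $\mathbb E\,\mathcal DF(\Sigma_\tau)$. For $5\le m\le9$,

$$\Big\|\sum_ic_{im}w_i^{\otimes m}\Big\|^2=\sum_{i,j}c_{im}c_{jm}\langle w_i,w_j\rangle^m\le C_b\,\rho.$$

Finally, $\sum_i|w_i|^{10}\le\rho$. ∎

The next lemma is used in the proof of (6). Define $h_j$ by $\sum_jh_j(x;s)z^j/j!=e^{zx-sz^2/2}$.

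**Lemma 2.** *Assume that $\sum_iw_iw_i^\top\preceq I_k$ and $|w_i|^2\le\ell\le1$.*

*(a) Let $|c_i|\le1$ and $0<r<m$. As a linear map from tensors of order $r$ to tensors of order $m-r$, the tensor $\sum_ic_iw_i^{\otimes m}$ has operator norm at most $\ell^{(m-2)/2}$.*

*(b) For $m\in\{3,4\}$, let $A_m:=\sum_ic_{im}w_i^{\otimes m}$ with $|c_{im}|\le b$. Put $\Lambda_j:=\sum_{m_1,\dots,m_j\in\{3,4\}}H(A_{m_1}\otimes\dots\otimes A_{m_j})$. If $s:=\|\Lambda_1\|_2^2\le t$, then*

$$\|\Lambda_j-h_j(\Lambda_1;s)\|_2\le C_{b,t,j}\sqrt\ell.$$

**Proof of Lemma 2.** For a tensor $T$ of order $r$,

$$\sum_i\langle w_i^{\otimes r},T\rangle^2\le\ell^{r-1}\sum_i\|T(w_i,\cdot)\|^2\le\ell^{r-1}\|T\|^2.$$

Use this for the orders $r$ and $m-r$, together with the Cauchy–Schwarz inequality, to get (a).

For (b), expand $\Lambda_1\Lambda_j$ by (G2). The empty matchings give $\Lambda_{j+1}$. Consider the matchings that join all indices of the first tensor $A_m$ to all indices of a single factor of the second. Since $\sum_mm!\|A_m\|^2=s$, they give $js\Lambda_{j-1}$.

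In every other matching, one of the $j+1$ tensors has both matched and unmatched indices. This is because at most four indices are matched on each side, while two factors have at least six. Apply (a) to that tensor, and bound the others in Hilbert–Schmidt norm. By (G1),

$$\|\Lambda_{j+1}-\Lambda_1\Lambda_j+js\Lambda_{j-1}\|_2\le C_{b,t,j}\sqrt\ell.$$

The Hermite polynomials satisfy $h_{j+1}=xh_j-jsh_{j-1}$. Moreover, (G3) gives $\|\Lambda_1e\|_2\le C_j\sqrt s\,\|e\|_2$ for every polynomial $e$ of degree at most $4j$. The claim follows by induction on $j$. ∎

The last lemma of this appendix supplies the smoothing in the proof of (7). Let $\beta$ be the probability density proportional to $\exp\{-1/(x(B^{-1}-x))\}$ on $(0,B^{-1})$.

**Lemma 3.** *Assume that $\sum_iu_iu_i^\top=I_k$.*

*(a) If $\mathcal I$ contains each index independently with probability $p$, then*

$$\mathbb P\Big(\sum_{i\in\mathcal I}u_iu_i^\top\not\succeq\frac p2I_k\Big)\le C_p\sum_i|u_i|^{10}.$$

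*(b) Suppose that $\sum_{i\in\mathcal I}u_iu_i^\top\succeq\lambda I_k$ with $\lambda>0$, and let $\zeta_i$ be independent with density $\beta$. For measurable $f$ with $|f|\le1$, the function $F(x):=\mathbb Ef(x+\sum_{i\in\mathcal I}\zeta_iu_i)$ is smooth, and $\|\nabla^mF\|\le C_{B,m}\lambda^{-m/2}$.*

**Proof of Lemma 3.** The matrix Khintchine inequality (Mackey et al., 2014) states that

$$\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_iM_i\Big)^{2q}\le(2q-1)^q\operatorname{tr}\Big(\sum_iM_i^2\Big)^q$$

for symmetric matrices $M_i$, independent uniform signs $\varepsilon_i$ and integers $q\ge1$. With $q=4$, symmetrization gives

$$\mathbb E\operatorname{tr}\Big(\sum_i(\mathbb 1_{\{i\in\mathcal I\}}-p)u_iu_i^\top\Big)^8\le C\operatorname{tr}\Big(\sum_i|u_i|^2u_iu_i^\top\Big)^4\le C\sum_i|u_i|^{10}.$$

For the last step, apply Jensen's inequality with the weights $\langle u_i,e\rangle^2$ to each vector $e$ of an orthonormal eigenbasis, and sum over $e$. Markov's inequality proves (a).

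For (b), fix $x$, and let $U$ be the matrix with columns $u_i$, $i\in\mathcal I$. Put $g(z):=F(x+Uz)$ and $r_j:=(-1)^j\beta^{(j)}/\beta$. Each $r_j(\zeta_i)$ is square integrable, and it is centered when $j\ge1$. The function $g$ is smooth, and for every multi-index $\alpha$,

$$\partial^\alpha g(0)=\mathbb E\Big[f(x+U\zeta)\prod_ir_{\alpha_i}(\zeta_i)\Big].$$

Products whose multi-indices have different supports are orthogonal. At most $2^m$ multi-indices of order $m$ share a given support. Hence

$$\Big\|\sum_{|\alpha|=m}c_\alpha\prod_ir_{\alpha_i}(\zeta_i)\Big\|_{L^2}^2\le C_{B,m}\sum_\alpha c_\alpha^2.$$

By duality, $\|\nabla^mg(0)\|\le C_{B,m}$. Since $U$ is onto, $F$ is smooth. Finally, $\nabla^mg(0)=(U^\top)^{\otimes m}\nabla^mF(x)$ has norm at least $\lambda^{m/2}\|\nabla^mF(x)\|$. ∎

## Appendix B. Moments of random projections

The following lemma evaluates $s$ in the proof of Theorem 4.

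**Lemma 4.** *Let $k=o(n)$, and let $P$ be the projection onto a uniformly random $k$-dimensional subspace of $\mathbb R^n$ or of $\mathbf 1^\perp$. Then $\max_iP_{ii}=o_{\mathbb P}(1)$, and*

$$\Big(\sum_{i,j}P_{ij}^m\Big)^{1/m}=\frac{k}{n^{1-1/m}}+o_{\mathbb P}(1),\qquad m\in\{3,4\}.$$

**Proof of Lemma 4.** Start with $\mathbb R^n$. Since $P_{11}\sim\mathrm{Beta}(k/2,(n-k)/2)$, we have $\mathbb E(P_{11}-k/n)^4\le Ck^2/n^4$. Hence

$$\mathbb E\sum_i|P_{ii}-k/n|^m\le Ck^{m/2}/n^{m-1}\to0,\qquad m\in\{3,4\}.$$

This gives the first assertion. By Minkowski's inequality, it also gives the second with only the diagonal terms included.

Given $P_{11}$, the vector $(P_{1j})_{j\ge2}$ is uniform on a sphere of radius at most $\sqrt{P_{11}}$. So $\mathbb EP_{12}^{2q}\le C_q(k/n^2)^q$. The law of $P$ is invariant under sign changes of the coordinates, so the variables $P_{ij}^3$, $i<j$, are orthogonal. Thus

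$$\mathbb E\sum_{i\ne j}P_{ij}^4\le Ck^2/n^2\to0,\qquad\mathbb E\Big(\sum_{i\ne j}P_{ij}^3\Big)^2\le Ck^3/n^4\to0,$$

and the off-diagonal terms are negligible.

For $\mathbf 1^\perp$, let $E'$ be a uniformly random subspace of $\mathbb R^n$ of dimension $k+1$, with projection $P'$. Then $E:=E'\cap\mathbf 1^\perp$ is a uniformly random $k$-dimensional subspace of $\mathbf 1^\perp$, and $P_{ii}\le P'_{ii}$. Extend an orthonormal basis of $E$ to one of $E'$. The tensor $\sum_iu_i^{\otimes m}$ for $E$ is obtained from the one for $E'$ by deleting the entries with an index equal to $k+1$. By Lemma 2(a), this lowers its squared norm by at most $m(\max_iP'_{ii})^{m-2}=o_{\mathbb P}(1)$. ∎
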